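\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\calF{\mathcal{F}}
\def\bbE{\mathbb{E}}
\def\bbZ{\mathbb{Z}}
\def\KL{\mathrm{KL}}
\def\floor#1{{\lfloor #1 \rfloor}}
\def\ceil#1{{\lceil #1 \rceil}}

\begin{document}

\title{Near-optimal mixture learning by interval clustering:\\ Maximum likelihood under monotone likelihood ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that dynamic programming over intervals maximizes the ordinary (incomplete) likelihood of a univariate mixture to any fixed accuracy, provided that the component densities are positive and have monotone likelihood ratios.
Given $n$ arbitrary sorted observations, $k$ and $\varepsilon$, the algorithm returns a mixture of at most $k$ components whose average log-likelihood is within $\varepsilon$ of the global optimum.
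It solves $C_\varepsilon n^2k$ weighted one-component fitting problems, where $C_\varepsilon=2^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ depends only on $\varepsilon$.
This covers one-parameter exponential families and positive log-concave location families.
The proof rests on a structural result: Splitting the data into intervals, each explained by at most $r$ components of its own, loses $\Theta(r^{-2/3})$ nats per observation in the worst case over all such families, all data and all $k$.
Finally, for families given as finite tables, we prove that no algorithm is also polynomial in $1/\varepsilon$ unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\noindent{\bf Key words}:
Statistical mixtures, maximum likelihood, dynamic programming, monotone likelihood ratio, exponential families, approximation schemes.

\section{Introduction}

Fitting a mixture of $k$ densities by {\em maximum likelihood} is a basic task of model-based clustering.
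The standard tool is the Expectation-Maximization (EM) algorithm~\cite{DLR}, a local search that can stop far from the optimum~\cite{Jin}.
In high dimension, the problem is NP-hard for spherical Gaussians~\cite{TD}.
On the line, {\em hard} clustering is much better understood.
There, $k$-means is solved exactly by {\em dynamic programming} (DP)~\cite{Bellman}, and even in near-linear time~\cite{Gronlund,ChiLian}.
Nielsen and Nock~\cite{NN} brought this method to mixtures.
They replace the likelihood by the {\em complete} likelihood, which assigns every observation to a single component.
For prescribed mixture weights, they maximize it by DP whenever the weighted Voronoi cells of the components are intervals.
This leaves open what DP can achieve for the likelihood itself, which does not decompose over clusters.

Several partial answers are available.
Without a bound on the number of components, the problem is convex~\cite{Lindsay}, and certified algorithms exist for Gaussian location mixtures~\cite{PS}.
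Greedy methods have error $O(1/k)$, with constants that depend on the ratios between densities~\cite{LiBarron}.
Coresets~\cite{Lucic} shrink the sample but leave the search over $k$ components.
Proper learning algorithms for Gaussian mixtures~\cite{LiSchmidt,HeCheng} are polynomial for fixed $k$.
A recent global convergence result for univariate EM~\cite{EMfree} concerns the population likelihood of a true Gaussian mixture.
DP partitions also serve as a heuristic start for EM~\cite{Polanski}.
None of these results approximates the best $k$-component likelihood of an arbitrary sample to a prescribed accuracy in polynomial time when $k$ is part of the input.

In this paper, we prove that the Voronoi condition of~\cite{NN}, required for all mixture weights, suffices for such an approximation.
For positive densities, this condition is the classical {\em monotone likelihood ratio} property~\cite{KR}, and we assume both throughout.
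First, we interpolate between the two likelihoods by giving each interval of the data up to $r$ components.
We show that the worst-case loss is $\Theta(r^{-2/3})$ per observation, with no increase in the total number of components (Theorem~\ref{thm:local}).
Second, we turn this into an algorithm whose log-likelihood is within $\varepsilon n$ of the global optimum (Theorem~\ref{thm:main}).
For fixed $\varepsilon$ it takes $O(n^2kT_1(n))$ time, where $T_1(n)$ is the time to fit one component to weighted data.
This is the bound obtained in~\cite{NN} for hard clustering, and it likewise drops to $O(n^2k)$ for exponential families whose one-component fit takes constant time from sufficient statistics.
We need no separation between components, no lower bound on their weights and no bound on the range of the data, which need not come from the model.
Third, we show that a polynomial dependence on $1/\varepsilon$ is impossible for families given as tables, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).

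The case $r=1$ of the structural result is related to Ziv's constant bound on the loss of scalar quantization under squared error~\cite{Ziv}, and to the strong functional representation lemma~\cite{LEG}, which is fully general but loses a logarithmic term.
Our proofs borrow four standard tools: sensitivities~\cite{LS}, systematic sampling~\cite{Madow}, shifted grids~\cite{HM} and the variational form of EM~\cite{NH}.
The new ingredient is Lemma~\ref{lem:scale}: When each component is given a length equal to its largest posterior probability, all posteriors become unimodal and have bounded spread.

\section{Mixtures on intervals: Block clustering}\label{sec:block}

Let $x_1,\dots,x_n$ be observations listed in sorted order, with repetitions allowed.
An {\em interval} is a set of consecutive indices.
Let $\calF=\{p(\cdot;\theta):\theta\in\Theta\}$ be a family of densities with $p(x_i;\theta)>0$ and $\sup_\theta p(x_i;\theta)<\infty$ for every $i$.
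The log-likelihood of a mixture $m=\sum_j\alpha_jp(\cdot;\theta_j)$ is
$$
\ell(m)=\sum_{i=1}^n\log m(x_i).
$$
For $1\le k\le n$, we write $\ell_k^*$ for its supremum over mixtures with at most $k$ components.
Logarithms are natural.

A {\em $(k,r)$-block model} is a partition of $\{1,\dots,n\}$ into intervals $I_b$, together with one mixture $m_b$ per interval.
Each $m_b$ has at most $r$ components, and there are at most $k$ components in total.
Its value is
\begin{equation}\label{eq:L}
L=\sum_b\sum_{i\in I_b}\log\left(\frac{|I_b|}{n}\,m_b(x_i)\right),
\end{equation}
and $L^*_{k,r}$ denotes the supremum of $L$.
For $r=1$, this is the complete log-likelihood of an interval clustering, with optimal weights.
The mixture $\sum_b\frac{|I_b|}{n}m_b$ has log-likelihood at least $L$, so $L^*_{k,r}\le\ell_k^*$.
This section bounds the difference.

\subsection{The Voronoi condition: Monotone likelihood ratios}

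Our standing assumption is the following.
\begin{quote}
{\bf (V)} For all $\theta,\theta'\in\Theta$, the sequence $i\mapsto p(x_i;\theta')/p(x_i;\theta)$ is monotone.
\end{quote}
A sequence is monotone exactly when all its sublevel and superlevel sets are intervals.
Thus (V) says that the weighted Voronoi cells $\{i:\alpha p(x_i;\theta)\ge\alpha'p(x_i;\theta')\}$ are intervals for all parameters and all $\alpha,\alpha'>0$.

Fix a mixture $m$ with $k$ components of positive weight.
Define the {\em posterior probabilities} and their cumulative sums by
$$
\pi_j(i)=\frac{\alpha_jp(x_i;\theta_j)}{m(x_i)},\qquad F_j(i)=\sum_{a\le j}\pi_a(i),\qquad F_0(i)=0.
$$
Under (V), having a nondecreasing ratio is a total preorder on $\Theta$.
We may therefore number the components so that
\begin{equation}\label{eq:tp}
\pi_j(i)\,\pi_{j'}(i')\ \ge\ \pi_{j'}(i)\,\pi_j(i')\qquad(i\le i',\ j\le j').
\end{equation}
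We shall use two standard consequences.
\begin{itemize}
\item[(P1)] $F_j(i)$ is nonincreasing in $i$.
Indeed, summing Eq.~\ref{eq:tp} gives $F_j(i)(1-F_j(i'))\ge(1-F_j(i))F_j(i')$ for $i\le i'$.
\item[(P2)] For any $t_1,\dots,t_k\ge0$, the smallest $j$ that maximizes $t_j\pi_j(i)$ is nondecreasing in $i$.
Indeed, for $j<j'$, the inequality $t_{j'}\pi_{j'}(i)>t_j\pi_j(i)$ persists as $i$ increases.
\end{itemize}

\subsection{A common scale for all posteriors}

Give component $j$ the length
$$
s_j=\max_i\pi_j(i)\in(0,1].
$$
Lay these lengths end to end: Let $J_j=[s_1+\dots+s_{j-1},\,s_1+\dots+s_j)$, and let $u_j$ be the midpoint of $J_j$.
Observation $i$ then defines a probability density $g_i\le1$ on the real line, equal to $\pi_j(i)/s_j$ on $J_j$ and to zero elsewhere.

We first check that $g_i$ is unimodal.
For $\tau>0$,
$$
\{j:\pi_j(i)/s_j\ge\tau\}=\bigcap_{i'=1}^n\{j:\pi_j(i')/\pi_j(i)\le1/\tau\}.
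$$
By Eq.~\ref{eq:tp}, each ratio on the right is monotone in $j$.
The intersection is therefore a set of consecutive components.

Next we bound $g_i$ from below.
By Eq.~\ref{eq:tp}, the ratio $\pi_j(i)/F_j(i)$ is nondecreasing in $i$, and $\pi_j(i)/(1-F_{j-1}(i))$ is nonincreasing in $i$.
At an index $i^*$ with $\pi_j(i^*)=s_j$, both ratios are at least $s_j$.
Using the first one when $i\ge i^*$ and the second one when $i\le i^*$, we obtain
\begin{equation}\label{eq:hazard}
\pi_j(i)\ \ge\ s_j\min\{F_j(i),\,1-F_{j-1}(i)\}.
\end{equation}

Finally, let $\mu(i)=\min\{j:F_j(i)\ge\frac12\}$ be the {\em median component} of observation $i$.
It is nondecreasing in $i$ by (P1).
Expand $|u_j-u_{\mu(i)}|$ as a sum of consecutive gaps $u_{a+1}-u_a=(s_a+s_{a+1})/2$, and apply Eq.~\ref{eq:hazard} to components $a$ and $a+1$:
\begin{align*}
\sum_j\pi_j(i)\,|u_j-u_{\mu(i)}|
&=\sum_{a=1}^{k-1}\frac{s_a+s_{a+1}}{2}\min\{F_a(i),1-F_a(i)\}\\
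&\le\sum_{a=1}^{k-1}\frac{\pi_a(i)+\pi_{a+1}(i)}{2}\ \le\ 1.
\end{align*}
We have proved:

\begin{lemma}\label{lem:scale}
Assume {\rm(V)}. For every observation $i$, the density $g_i$ is at most $1$, its superlevel sets are intervals, Eq.~\ref{eq:hazard} holds, and $\sum_j\pi_j(i)|u_j-u_{\mu(i)}|\le1$.
\end{lemma}

\subsection{Thinning and cutting a mixture}\label{sec:cut}

We now convert $m$ into a block model.
To {\em thin} it with step $h>0$, draw $U$ uniformly in $[0,1)$ and consider the lattice $h(U+\bbZ)$.
Let $N_j$ be the number of lattice points in $J_j$, and set
$$
t_j=\frac{hN_j}{s_j},\qquad A=\sum_jt_j\alpha_j.
$$
Then $\bbE t_j=1$ and $\bbE A=1$.

Suppose that the components are divided into disjoint groups $G_b$, and the observations into corresponding intervals $I_b$.
Groups whose interval is empty are discarded.
Suppose also that
$$
Z_i=\sum_{j\in G_b}t_j\pi_j(i)>0\qquad\text{for all $b$ and all $i\in I_b$.}
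$$
Put $A_b=\sum_{j\in G_b}t_j\alpha_j$ and $m_b=A_b^{-1}\sum_{j\in G_b}t_j\alpha_jp(\cdot;\theta_j)$.
Each component is used at most once, so the total is at most $k$.
We have $A_bm_b(x_i)=Z_im(x_i)$ on $I_b$.
Since $\sum_bA_b\le A$, Gibbs' inequality shows that replacing $|I_b|/n$ by $A_b/A$ in Eq.~\ref{eq:L} cannot increase the sum.
Hence
\begin{equation}\label{eq:glue}
L\ \ge\ \ell(m)+\sum_{i=1}^n\log Z_i-n\log A.
\end{equation}

\paragraph{One component per block.}
Take $h=\frac12$ and an offset $U$ for which $A\le1$.
Since $g_i\le1$, the closed interval between the first and third quartiles of $g_i$ has length at least $\frac12$.
It contains a lattice point, which lies in some $J_j$.
For this $j$, both $F_j(i)$ and $1-F_{j-1}(i)$ are at least $\frac14$, so Eq.~\ref{eq:hazard} gives $t_j\pi_j(i)\ge\frac18$.
Let the groups be singletons, and assign $i$ to the smallest $j$ that maximizes $t_j\pi_j(i)$.
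By (P2) this produces intervals, and Eq.~\ref{eq:glue} gives $L\ge\ell(m)-n\log8$.

\paragraph{Many components per block.}
Let $r\ge64$, and put
$$
\lambda=r^{2/3}\ge16,\qquad h=\frac{\lambda+1}{r}\le\frac{17}{16}\,r^{-1/3}\le\frac{17}{64}.
$$
{\em Cut} the real line into cells of length $\lambda$, with a uniform random shift independent of $U$.
Group the components according to the cell that contains $u_j$.
The sets $J_j$ of one group form a half-open interval of length at most $\lambda+1=rh$.
Thus a group has at most $r$ components with $t_j>0$.
Assign observation $i$ to the group of $\mu(i)$.
Since $\mu$ is monotone, this partitions the observations into intervals.

Let $a_i$ be the posterior mass of observation $i$ outside its group.
Two points at distance $\delta$ are separated with probability at most $\delta/\lambda$, so Lemma~\ref{lem:scale} gives
$$
\bbE a_i\le1/\lambda.
$$
We also have $a_i\le\frac12+\frac2\lambda\le\frac58$ for every shift.
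Indeed, one end of the cell is at distance at least $\lambda/2$ from $u_{\mu(i)}$, and the mass beyond it is at most $2/\lambda$ by Markov's inequality.
The mass beyond the other end is at most $\frac12$, because $\mu(i)$ is a median.

Condition on the cells.
For $0<\tau\le1$, let $K_\tau$ be the set of points $y$ that lie in the sets $J_j$ of the group of $i$ and satisfy $g_i(y)\ge\tau$.
By Lemma~\ref{lem:scale}, $K_\tau$ is an interval.
Moreover,
$$
Z_i=\int_0^1h\cdot\#\big(K_\tau\cap h(U+\bbZ)\big)\,d\tau,\qquad 1-a_i=\int_0^1|K_\tau|\,d\tau.
$$
For fixed $\tau$, the first integrand has mean $|K_\tau|$ and takes at most two values, which differ by $h$.
It therefore stays within $h$ of its mean and has variance at most $h^2/4$.
Integrating over $\tau$ and using Jensen's inequality, we see that $Z_i$ has conditional mean $1-a_i$ and conditional variance at most $h^2/4$.
Also, $Z_i\ge\frac38-\frac{17}{64}>\frac1{10}$.

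The function $(z-1-\log z)/(z-1)^2=\int_0^1\frac{t\,dt}{1+t(z-1)}$ is decreasing, and it is less than $2$ at $z=\frac1{10}$.
So $\log z\ge(z-1)-2(z-1)^2$ for $z\ge\frac1{10}$, and
$$
\bbE\log Z_i\ \ge\ -\bbE a_i-2\left(\bbE a_i^2+\frac{h^2}{4}\right)\ \ge\ -\frac{9}{4\lambda}-\frac{h^2}{2}\ \ge\ -3r^{-2/3}.
$$
Since $\bbE\log A\le\log\bbE A=0$, taking expectations in Eq.~\ref{eq:glue} shows that some outcome is a $(k,r)$-block model with $L\ge\ell(m)-3nr^{-2/3}$.

\subsection{A matching example: Shifted geometric distributions}

We show that the exponent $2/3$ cannot be improved.
Fix $r\ge1$, and put $M=r^{1/3}$ and $q=e^{-1/M}$.
Take $x_i=i$ and $k=n$.
For $\theta\in\{1,\dots,n\}$, let $p(x;\theta)=(1-q)q^{x-\theta}$ on the integers $x\ge\theta$, and let it vanish for $x<\theta$.
(We remove the zeros at the end.)
With weights proportional to $(\frac1{1-q},1,\dots,1)$, the mixture equals $(n-1+\frac1{1-q})^{-1}$ at every observation.
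Hence $\ell_n^*\ge-n\log n-O(M)$.

Consider one block $I$ of an $(n,r)$-block model of finite value, with mixture $m_I$ and last point $z$.
Put $y(x)=\log(|I|\,m_I(x))$.
The block contributes $-|I|\log n-\Delta$ to $L$, where $\Delta=-\sum_{x\in I}y(x)$.
We have $m_I(x+1)\ge q\,m_I(x)$, with equality unless $x+1$ is one of the at most $r$ parameters of $m_I$.
Let $\varphi(y)=e^y-1-y\ge0$.
Counting the mass of $m_I$ to the right of $z$, and using $q/(1-q)\ge M/2$, we get
$$
\Delta=\sum_{x\in I}\varphi(y(x))+|I|\Big(1-\sum_{x\in I}m_I(x)\Big)\ \ge\ \sum_{x\in I}\varphi(y(x))+\frac M2\,e^{y(z)}.
$$

Suppose that $|I|\le8r$.
If $y(z)\ge-2$, the last term is $\Omega(M)$.
Otherwise $y(x)<-1$ at all points of $I$ within distance $M$ of $z$, and each of them contributes at least $1/e$.
In both cases $\Delta=\Omega(\min\{M,|I|\})=\Omega(|I|/M^2)$.

Suppose instead that $|I|>8r$.
Then $I$ contains at least $|I|/4$ disjoint pairs $\{x,x+1\}$ with $y(x+1)=y(x)-1/M$.
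In each pair, one point has $|y|\ge1/(2M)$ and so contributes $\Omega(1/M^2)$.
Again $\Delta=\Omega(|I|/M^2)$.

Summing over the blocks and taking $n$ large gives $\ell_n^*-L^*_{n,r}=\Omega(nr^{-2/3})$.
To make the densities positive, replace the zeros by $(1-q)\eta^{\theta-x}$ and renormalize.
This is a log-concave location family on $\bbZ$, so it satisfies (V).
Both $\exp\ell_n^*$ and $\exp L^*_{n,r}$ are maxima, over fixed compact sets, of polynomials in the weights and the density values.
They are therefore continuous at $\eta=0$, and the gap persists for small $\eta>0$.
Together with Section~\ref{sec:cut}, this proves:

\begin{theorem}\label{thm:local}
For positive densities satisfying {\rm(V)}, every sample and every $k$,
$$
0\ \le\ \frac{\ell_k^*-L^*_{k,r}}{n}\ \le\
\begin{cases}\log8&\text{for all }r\ge1,\\ 3r^{-2/3}&\text{for all }r\ge64.\end{cases}
$$
Conversely, there is an absolute constant $c>0$ such that, for each $r\ge1$, some such instance has $(\ell_k^*-L^*_{k,r})/n\ge c\,r^{-2/3}$.
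\end{theorem}

In particular, a mixture of maximum complete likelihood (weights included) is always within three bits per observation of the maximum likelihood.

\section{Maximizing the likelihood using DP}\label{sec:dp}

By Theorem~\ref{thm:local}, it suffices to find a nearly optimal block model.
A block still contains a non-convex problem, and we cannot solve it on a subsample, because one misassigned observation may cost an unbounded amount.
Instead, we enumerate coarse posteriors where they vary slowly, and we let DP place hard boundaries exactly where they vary quickly.

We count arithmetic operations and logarithms at unit cost.
We assume a routine that, given nonzero weights $v\in[0,1]^n$, returns the maximum and a maximizer of $\sum_iv_i\log p(x_i;\theta)$ over $\Theta$ in time $T_1(n)\ge n$.
This is the M-step of EM for one component.
For $0<\varepsilon\le\frac12$, set
$$
r=\ceil{(12/\varepsilon)^{3/2}}\ge64,\qquad R=\ceil{4r/\varepsilon},\qquad B=\ceil{32(rR+2)(\log r)/\varepsilon}.
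$$

\subsection{Scoring a soft assignment}

Write $|v|=\sum_iv_i$, and define
$$
\Phi(v)=|v|\log\frac{|v|}{n}+\max_\theta\sum_iv_i\log p(x_i;\theta),\qquad\Phi(0)=0.
$$
A {\em soft assignment} is a nonnegative matrix $V$ with $n$ rows, each summing to one.
Denote its columns by $v^1,v^2,\dots$.
Its {\em score} is the usual variational bound~\cite{NH}:
\begin{equation}\label{eq:score}
S(V)=\sum_j\Phi(v^j)-\sum_{i,j}V_{ij}\log V_{ij}
=\max_{\alpha,\theta}\sum_{i,j}V_{ij}\log\frac{\alpha_jp(x_i;\theta_j)}{V_{ij}},
\end{equation}
where terms with $V_{ij}=0$ are omitted.
The maximum is attained by the mixture $m_V$ that has weights $|v^j|/n$ and the parameters returned by the routine.
Jensen's inequality, applied to each row, gives
\begin{equation}\label{eq:sound}
\ell(m_V)\ge S(V).
\end{equation}

\subsection{Windows, patterns and the recurrence}\label{sec:rec}

A {\em window} is a nonempty set of indices of the form $(a2^e,(a+2)2^e]\cap\{1,\dots,n\}$, for integers $a\ge0$ and $0\le e\le\ceil{\log_2n}$.
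Every interval $I$ lies in a window $W$ with $|W|\le4|I|$: Choose $e$ with $2^{e-1}<|I|\le2^e$.
Summing a geometric series over $e$ gives $\sum_W|W|^2=O(n^2)$.
We divide each window into at most $B$ consecutive {\em bins} of $\ceil{|W|/B}$ indices, the last one possibly shorter.

A {\em pattern} on $W$ consists of:
\begin{enumerate}
\item a number $d\in\{1,\dots,r\}$ of labels;
\item for each bin $\beta$, multiples $0=\Gamma_0(\beta)\le\Gamma_1(\beta)\le\dots\le\Gamma_d(\beta)=1$ of $1/R$, where each $\Gamma_j$ is nonincreasing from bin to bin;
\item a set of {\em soft bins}, obtained from a possibly empty run of consecutive bins by deleting at most $rR$ of them.
\end{enumerate}
Each $\Gamma_j$ is determined by $R$ thresholds in $\{0,\dots,B\}$.
So a window has at most
$$
r(B+1)^{2rR+2}=2^{O(\varepsilon^{-4}\log(1/\varepsilon))}
$$
patterns, which can be listed within a time bound of the same form.

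An index $i$ in a soft bin $\beta$ is called {\em soft}, and receives the probability vector $Q_j(i)=\Gamma_j(\beta)-\Gamma_{j-1}(\beta)$.
Let $H$ be the sum of the entropies of these vectors over all soft indices.
A {\em position} of $W$ is an integer between $\min W-1$ and $\max W$.
For positions $c'\le c$, define the vector $v^j(c',c)$ to equal $Q_j(i)$ at every soft index $i$ of the pattern, $1$ at the other indices of $(c',c]$, and $0$ elsewhere.

A {\em piece} is a window, a pattern, and positions $c_0\le c_1\le\dots\le c_d$ such that $(c_0,c_d]$ contains all the soft indices.
Its $d$ columns are $v^j(c_{j-1},c_j)$, and they sum to the indicator of $(c_0,c_d]$.
Pieces whose ranges $(c_0,c_d]$ tile $\{1,\dots,n\}$ therefore form a soft assignment, which we call {\em admissible}.
By Eq.~\ref{eq:score}, its score is the sum over its pieces of $H+\sum_j\Phi(v^j(c_{j-1},c_j))$.

Let $E(c,\kappa)$ be the best such sum for pieces that tile $\{1,\dots,c\}$ with at most $\kappa$ columns.
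We have $E(0,\kappa)=0$, and $E(c,0)=-\infty$ for $c>0$.
For $\kappa=1,\dots,k$, we process every window and every pattern with $d\le\kappa$ as follows.
Set $D_0(c)=E(c,\kappa-d)$ if position $c$ is smaller than all soft indices, and $D_0(c)=-\infty$ otherwise.
Then compute, over the positions of $W$,
\begin{equation}\label{eq:rec}
D_j(c)=\max_{c'\le c}\left\{D_{j-1}(c')+\Phi(v^j(c',c))\right\},\qquad j=1,\dots,d.
\end{equation}
Entry $E(c,\kappa)$ is the largest value of $D_d(c)+H$ over all windows with position $c$ and all their patterns with no soft index beyond $c$.

Eq.~\ref{eq:rec} is the interval clustering recurrence of~\cite{Bellman,NN}, except that each cluster also carries a fixed share of the soft observations.
It needs $O(r|W|^2)$ evaluations of $\Phi$.
The whole table therefore takes $2^{O(\varepsilon^{-4}\log(1/\varepsilon))}n^2k$ evaluations.
Backtracking from $E(n,k)$ gives an admissible assignment $V$, and we output $m_V$.

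\subsection{Rounding the posteriors}

It remains to show that some admissible assignment scores well.
Take any $(k,r)$-block model, of value $L$.
Consider one of its blocks $I$, with $d\le r$ components, and a window $W\supseteq I$ with $|W|\le4|I|$.
Let $\pi_j(i)$ and $F_j(i)$ now refer to the mixture of this block, numbered as in Eq.~\ref{eq:tp}.

For $U$ uniform in $[0,1)$, set
$$
\widehat F_j(i)=\frac{\floor{RF_j(i)+U}}{R},\qquad \widehat\pi_j(i)=\widehat F_j(i)-\widehat F_{j-1}(i).
$$
Then $\widehat\pi(i)$ is a probability vector with $\bbE\widehat\pi_j(i)=\pi_j(i)$ and $\widehat\pi_j(i)\le\pi_j(i)+1/R$.
Its Kullback--Leibler divergence from the posterior satisfies
$$
\bbE\,\KL(\widehat\pi(i):\pi(i))\ \le\ \sum_{j=1}^d\pi_j(i)\log\left(1+\frac1{R\pi_j(i)}\right)\ \le\ \frac dR\ \le\ \frac\varepsilon4.
$$
Fix $U$ so that these divergences sum to at most $\varepsilon|I|/4$ over $I$.

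By (P1), each $\widehat F_j$ is nonincreasing, so the vector $\widehat F(i)$ changes at most $rR$ times along $W$.
Let $\Gamma(\beta)$ be its value at the first index of $\beta$.
Declare a bin soft if it is contained in $I$ and $\widehat F$ is constant on it.
This is a pattern, and it has $Q(i)=\widehat\pi(i)$ at every soft index.

Give every other index of $I$ the smallest label $j$ that maximizes $\pi_j(i)$.
By (P2), these labels are realized by positions $c_0\le\dots\le c_d$ with $(c_0,c_d]=I$.
We have thus built a piece.
The row of such an index is a unit vector, at divergence $-\log\max_j\pi_j(i)\le\log r$ from $\pi(i)$.
If $|W|\le B$, bins are singletons and all indices of $I$ are soft.
Otherwise a bin has at most $2|W|/B\le8|I|/B$ indices, and the non-soft indices of $I$ lie in at most $rR+2$ bins.
Their total divergence is at most $8(rR+2)|I|(\log r)/B\le\varepsilon|I|/4$.

Doing this in every block gives an admissible assignment $V$ with at most $k$ columns.
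Evaluate the right-hand side of Eq.~\ref{eq:score} at the parameters of the block model, with the weights in block $I$ multiplied by $|I|/n$.
Writing $V_i$ for row $i$, we obtain
$$
E(n,k)\ \ge\ S(V)\ \ge\ L-\sum_{i=1}^n\KL(V_i:\pi(i))\ \ge\ L-\frac{\varepsilon n}{2}.
$$
Take the supremum over block models.
Theorem~\ref{thm:local} and our choice of $r$ give $L^*_{k,r}\ge\ell_k^*-\varepsilon n/4$.
With Eq.~\ref{eq:sound}, we reach the main result.

\begin{theorem}\label{thm:main}
Let $\calF$ be a family of positive densities satisfying {\rm(V)} on $n$ sorted observations, and suppose that a weighted one-component maximum likelihood fit takes time $T_1(n)$.
For every $k\le n$ and $0<\varepsilon\le\frac12$, the DP above deterministically computes a mixture $m$ of at most $k$ members of $\calF$ with
$$
\ell(m)\ \ge\ \ell_k^*-\varepsilon n
$$
in time $C_\varepsilon n^2kT_1(n)$, where $C_\varepsilon=2^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ depends only on $\varepsilon$.
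\end{theorem}

The fitting routine need not be exact.
If it comes within $\eta|v|$ of the supremum, define $\Phi$ by the parameter that it returns.
Then Eq.~\ref{eq:sound} still holds and every score drops by at most $\eta n$, so the error is at most $(\varepsilon+\eta)n$.
This also covers suprema that are not attained.

\subsection{Choosing the number of components}

The same argument applies to every $\kappa\le k$, so the last row of the table satisfies $\ell_\kappa^*-\varepsilon n\le E(n,\kappa)\le\ell_\kappa^*$.
For any penalty $f$, one scan of this row therefore maximizes $\ell_\kappa^*-f(\kappa)$ over $\kappa\le k$ to within $\varepsilon n$.

\section{Applications: Exponential and location families}

Consider a one-parameter {\em exponential family} $p(x;\theta)=\exp(\theta t(x)-\psi(\theta))$ with respect to some base measure.
Examples are the Poisson, binomial, exponential and Rayleigh families, and the Gaussians with known variance or with known mean.
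The log-ratio of two members is affine in $t(x)$, so (V) holds once the sample is sorted by $t(x_i)$.
If $\Theta$ is a compact interval inside the open natural parameter space, the weighted fit is obtained by clipping the weighted mean of $t$ to $\psi'(\Theta)$ and applying $(\psi')^{-1}$.
Thus $\Phi(v)$ depends only on $|v|$ and $\sum_iv_it(x_i)$.
As in~\cite{NN}, we use cumulative sums.
For each pattern, we store the soft totals of every label and the cumulative sums over the non-soft indices, in $O(r|W|)$ time.
Each evaluation in Eq.~\ref{eq:rec} then takes constant time.

\begin{lemma}
For a one-parameter exponential family on such a compact interval, with $\psi$, $\psi'$ and $(\psi')^{-1}$ computable in constant time, the guarantee of Theorem~\ref{thm:main} is achieved in $O(C_\varepsilon n^2k)$ time.
\end{lemma}

The running time does not depend on the length of the parameter interval.
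The upper bounds also never used that $p(\cdot;\theta)$ integrates to one.
They therefore apply to scalar {\em soft Bregman clustering}~\cite{Banerjee}, where $-\log p(x;\theta)$ is a Bregman divergence from $x$ to $\theta$ and the weighted fit is the weighted mean.

A {\em location family} $f_0(x-\theta)$ with $f_0$ positive and log-concave satisfies (V), because the increments of $\log f_0$ are nonincreasing.
Its weighted fit is a one-dimensional concave maximization.
For the Laplace family it is a weighted median, and the total time is $O(C_\varepsilon n^3k)$.
The Cauchy location family is {\em not} covered.
Two Cauchy densities of equal scale cross once, but their ratio tends to $1$ at both ends of the line, so unequal weights can disconnect a Voronoi cell.

\section{Accuracy versus time: A hardness result}

Suppose that $\calF$ is a finite family given as a table of rational numbers.
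The weighted fit is then a scan of the table, and logarithms are needed only to inverse polynomial accuracy.
So Theorem~\ref{thm:main} gives a polynomial-time algorithm in the bit model for each fixed $\varepsilon$.
We show that the dependence on $1/\varepsilon$ cannot also be polynomial.

We reduce from the {\em rectilinear Steiner arborescence} problem.
Orient the unit edges of the grid $\{0,\dots,N\}^2$ rightwards and upwards.
Given $N$ in unary, a nonempty set $Y$ of grid points other than the origin, and an integer $k$, one asks whether some set of at most $k$ arcs contains a path from the origin to every point of $Y$.
This is NP-complete: Shi and Su~\cite{ShiSu} proved strong NP-completeness in the plane, and an optimal arborescence can be taken on the grid~\cite{Rao}.

Number the grid points injectively by $\phi(a,b)=(a+b)(N+1)+b$, and let $T=\phi(N,N)$.
For an arc $e$ from $z$ to $z'$, let $\nu_e$ be the uniform distribution on $\{\phi(z)+1,\dots,\phi(z')\}$.
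These supports have size $N+1$ or $N+2$, so the arcs can be ordered with both endpoints of the supports nondecreasing.
If $x<x'$, $e<e'$ and $\nu_e(x')\nu_{e'}(x)>0$, then both points lie in both supports.
Hence all $2\times2$ minors of the matrix $[\nu_e(x)]$ are nonnegative.

The sample contains one copy of $1,\dots,\phi(z)$ for each $z\in Y$.
Let $n$ be its size and $P$ its empirical distribution on $\{1,\dots,T\}$.
Maximizing $\ell(m)/n$ is the same as minimizing $\KL(P:m)$.

In a yes-instance, the supports along a path from the origin to $z$ tile $\{1,\dots,\phi(z)\}$.
So $P$ is exactly a mixture of at most $k$ of the $\nu_e$.

In a no-instance, let $m$ be any mixture of at most $k$ of the $\nu_e$.
Let $X$ be the set of grid points that cannot be reached from the origin along its arcs.
Then $X$ meets $Y$, and no arc of $m$ enters $X$.
For a function $g$ on $\{1,\dots,T\}$, extended by zero, put
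$$
\Lambda(g)=\sum_{z\in X}\big(g(\phi(z))-g(\phi(z)+1)\big),\qquad\text{so that }|\Lambda(g)|\le\|g\|_1.
$$
On the indicator of $\{\phi(z)+1,\dots,\phi(z')\}$, this functional equals $1_X(z')-1_X(z)$.
Thus $\Lambda(m)\le0$ and $\Lambda(P)=|X\cap Y|/n$, which gives $\|P-m\|_1\ge1/n$.

To make the densities positive, let $\eta=1/(100n^2)$.
Let $K$ be the $T\times T$ matrix $[\eta^{|x-y|}]$ with its columns normalized to sum to one.
Its $2\times2$ minors are nonnegative, because $|\cdot|$ is convex.
By the Cauchy--Binet formula, the positive family $\calF=\{K\nu_e\}$ satisfies (V).
Its table has polynomial bit size.
The diagonal entries of $K$ are at least $1-2\eta$, so $Km\ge(1-2\eta)m$ and $\|Km-m\|_1\le4\eta$ for every distribution $m$.

In a yes-instance, $\KL(P:KP)\le-\log(1-2\eta)\le1/(25n^2)$.
In a no-instance, every feasible mixture $Km$ has $\|P-Km\|_1\ge1/(2n)$, so $\KL(P:Km)\ge1/(8n^2)$ by Pinsker's inequality.
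An error of $1/(20n^2)$ per observation separates the two cases.
If we repeat each observation $20n$ times, this is a total error of $1$.

\begin{theorem}\label{thm:hard}
Given a sample, an integer $k$, and a rational table of positive probability distributions satisfying {\rm(V)}, it is NP-hard to find a mixture of at most $k$ of them with $\ell(m)\ge\ell_k^*-1$.
Hence, unless $\mathrm{P}=\mathrm{NP}$, no algorithm achieves the guarantee of Theorem~\ref{thm:main} on all such inputs in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

Without (V), every fixed $\varepsilon$ is already NP-hard.
Given a set cover instance on $n$ points, take the points as the sample.
For each set, take the distribution proportional to $1$ on the set and to $2^{-n^2}$ off it.
Then $\ell_k^*\ge-n\log(kn)$ if $k$ sets cover the points, and $\ell_k^*\le-n^2\log2$ otherwise.

\section{Conclusion}

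We showed that, for positive densities, the condition that makes hard clustering on the line solvable by DP for all weights also makes the mixture likelihood approximable.
Every mixture is within $O(r^{-2/3})$ nats per observation of a block model with $r$ components per interval, and this rate is optimal.
For fixed $\varepsilon$, a DP over intervals and coarse posteriors then comes within $\varepsilon$ per observation of the global maximum in $O(n^2kT_1(n))$ time.

The constant $C_\varepsilon$ is far too large for direct use, and we have not optimized its exponent.
Theorem~\ref{thm:hard} rules out a polynomial dependence on $1/\varepsilon$ for tabulated families, but it says nothing about a particular family such as the Poisson distributions.
Our results also do not cover families whose weighted densities cross twice, such as Gaussians with unknown means and unequal variances.

\end{document}
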